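\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Proc}{\mathtt{Proc}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tv}{\mathbf{v}}
\newcommand{\tx}{\mathbf{x}}
\newcommand{\ty}{\mathbf{y}}
\newcommand{\tn}{\mathbf{n}}
\newcommand{\ta}{\mathbf{a}}
\newcommand{\te}{\mathbf{e}}
\newcommand{\tb}{\mathbf{b}}

\title{Counter Simulations via Copying Processes:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghilardi and Pagani proved that a parameterized system has a computable strongest counter abstraction, provided that it is specified by disjunctions of formulae with one universally quantified process variable, in which the counted sets depend only on finite-valued data. Their proof calls two quantifier elimination procedures, one for Presburger arithmetic and one for cardinality constraints. We give a short self-contained proof that needs neither. Processes with the same finite-valued data can all copy the integer data of one of them; as a consequence, two substitutions produce the abstraction in existential Presburger arithmetic. The same proof covers nested universal process quantifiers, as long as processes are not tested for equality.
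\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper we give a direct route from a class of higher order specifications of distributed algorithms to their best simulations by counter systems. The specifications describe an arbitrary finite number of identical processes. Local variables are modeled by arrays, and threshold conditions by cardinalities of sets of processes. A \emph{counter abstraction} keeps only the integer variables, so that it can be handed to an arithmetic model-checker. The stronger the abstraction, the fewer spurious runs it has.

Ghilardi and Pagani~\cite[Theorem~1]{GP17} showed that a \emph{strongest} counter abstraction can be computed when the specification consists of disjunctions of formulae $\forall i\,\phi(i)$, with $\phi$ quantifier-free and with counted sets defined by finite-valued arrays. Their proof has four stages. Integer arrays are turned into integer quantifiers by reverse skolemization. These quantifiers are removed by Presburger's procedure. After a case split on the remaining arithmetic atoms, the result is encoded in BAPA, the theory of sets with cardinality constraints. Finally, quantifier elimination for BAPA~\cite{KNR06} is invoked. (The methods of~\cite{AGP} are offered as an alternative to the last two stages.)

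We prove the theorem without these stages and without appeal to any other result. Our argument never analyzes the arithmetic atoms. For this reason it also applies when they compare the integer data of several universally quantified processes.

\subsection{A two-step strategy}

Call the tuple of finite-valued data of a process its \emph{colour}. The proof runs as follows: (1) if all processes of each colour copy the integer data of one of them, then no count changes and no new local state appears, so universal statements stay true; (2) after the copying, the arrays are described by one multiplicity and one tuple of integers per colour, and we substitute this description into the formula.

Both counting by colours and copying from representatives are known devices. Our contribution is to observe that, applied to the formula as it stands, they already make up the whole proof. The closest earlier argument is that of Alberti, Ghilardi and Pagani~\cite{AGP}.

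Section~\ref{sec:specifications} recalls the framework and Section~\ref{sec:simulations} contains the proof. The rest is not needed for the theorem: Section~\ref{sec:example} works out an example, Section~\ref{sec:size} examines the size and the limits of the translation, and Section~\ref{sec:conclusions} compares it with earlier work.

\section{System Specifications}\label{sec:specifications}

We use the setting of~\cite{GP17}. The signature $\Sigma$ comes with a class of models and, besides truth values, comprises:
\begin{itemize}
\item[(i)] the integers, with $0,1,+,-,=,<,\leq$, the congruences $\equiv_m$ and some free constants, called \emph{parameters};
\item[(ii)] a finite sort $\Proc$ of processes, whose cardinality is the parameter $\N$;
\item[(iii)] \emph{enumerated} sorts, each a fixed finite set of values named by constants.
\end{itemize}
An \emph{enumerated array-id} is a variable ranging over all functions from $\Proc$ to an enumerated sort. An \emph{arithmetic array-id} ranges over all functions $\Proc\to\mathbb Z$. Dropping (ii) and (iii) gives the subsignature $\Sigma_0$, whose models are the reducts of those of $\Sigma$. First-order $\Sigma_0$-formulae are called \emph{Presburger formulae}. The symbol $\models$ denotes validity and entailment over the given models, and a prime on a formula means that its free variables are replaced by their primed copies.

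\begin{definition}
A \emph{system specification} is a tuple $\cS=(\Sigma,\tv,\Phi,\iota,\tau,AP)$, made of a signature, state variables $\tv$, an invariant $\Phi(\tv)$, an initial formula $\iota(\tv)$, a transition formula $\tau(\tv,\tv')$ and a set $AP$ of observable formulae, such that
\begin{equation}\label{eq:invariant}
\iota\models\Phi,\qquad \Phi\wedge\tau\models\Phi'.
\end{equation}
\end{definition}

The \emph{states} of $\cS$ are the valuations of $\tv$, in models of $\Sigma$, that satisfy $\Phi$. Initial states and transitions are selected by $\iota$ and $\tau$, and a state is labeled by the members of $AP$ true in it. Throughout, $\tv$ consists of integer variables $\tx$ and of array-ids, and $AP$ consists of quantifier-free Presburger formulae in $\tx$.

\section{Projections and Counter Abstractions}\label{sec:simulations}

\begin{definition}
A \emph{counter abstraction} of $\cS$ is a system specification $\cS_0=(\Sigma_0,\tx,\Phi_0,\iota_0,\tau_0,AP)$, given by Presburger formulae, such that
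\begin{equation}\label{eq:sub}
\Phi\models\Phi_0,\qquad \iota\models\iota_0,\qquad \Phi\wedge\tau\models\tau_0.
\end{equation}
It is \emph{stronger} than a counter abstraction $\cS_1$ if its states, initial states and transitions are among those of $\cS_1$ (that is, if inclusion of states is a simulation). It is \emph{strongest} if it is stronger than every counter abstraction of $\cS$.
\end{definition}

Let $F$ be a formula whose free variables are integer variables and array-ids $\ta$. A \emph{projection} of $F$ is a Presburger formula, in the same integer variables, that is equivalent to $\exists\ta\,F$. As in~\cite{GP17}, it is enough to find projections; we include the verification.

\begin{proposition}\label{prop:projection}
If $\Phi_0,\iota_0,\tau_0$ are projections of $\Phi$, $\iota$ and $\Phi\wedge\tau$ respectively, then they define a strongest counter abstraction of $\cS$.
\end{proposition}

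\begin{proof}
If $F_0$ is a projection of $F$ and $\theta$ contains no array-ids, then
\begin{equation}\label{eq:adjoint}
F\models\theta\quad\text{iff}\quad F_0\models\theta.
\end{equation}
Taking $\theta=F_0$ gives~\eqref{eq:sub}. From $\iota\models\Phi\models\Phi_0$ and $\Phi\wedge\tau\models\Phi'\models\Phi_0'$ we get $\iota_0\models\Phi_0$ and $\tau_0\models\Phi_0'$, so $\cS_0$ satisfies~\eqref{eq:invariant}. For any counter abstraction $\cS_1$, the equivalence~\eqref{eq:adjoint} turns its conditions~\eqref{eq:sub} into $\Phi_0\models\Phi_1$, $\iota_0\models\iota_1$ and $\tau_0\models\tau_1$. Hence $\cS_0$ is stronger than $\cS_1$.
\end{proof}

\subsection{Counter Abstractions for Universal Specifications}

Below, $i,j,k$ are variables of sort $\Proc$. A \emph{data atom} is an equality each of whose sides is an enumerated constant or a term $e(i)$, with $e$ an enumerated array-id. A \emph{counting term} is a cardinality $\sharp\{k\mid\psi(k)\}$, where $\psi$ is a Boolean combination of data atoms with no process variable other than $k$. An \emph{extended arithmetic atom} is an atom of linear arithmetic built from numerals, parameters, integer variables, counting terms and terms $b(i)$, with $b$ an arithmetic array-id.

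We call a formula \emph{universal} if it has no free process variables and is built, by means of $\wedge$, $\vee$ and universal quantifiers over $\Proc$, from Boolean combinations of data atoms and extended arithmetic atoms. Notice that atoms $i=j$ are not allowed. The formulae admitted in~\cite[Theorem~1]{GP17} are the disjunctions of formulae $\forall i\,\phi(i)$, with $\phi(i)$ such a Boolean combination. They are universal, so that theorem is a special case of the following one.

\begin{theorem}\label{thm:main}
If $\Phi,\iota,\tau$ are universal, then $\cS$ has a strongest counter abstraction. It is given by existential Presburger formulae computable from $\Phi,\iota,\tau$.
\end{theorem}

\begin{proof}
Since $\Phi\wedge\tau$ is universal too, by Proposition~\ref{prop:projection} we only have to compute a projection of a universal formula $F$. Let $\te$ and $\tb$ list the enumerated and the arithmetic array-ids of $F$, primed or not. The \emph{colour} of a process $i$ is $\te(i)$, and its \emph{local state} is $(\te(i),\tb(i))$. Let $C$ be the finite set of all possible colours (a singleton if $\te$ is empty).

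For each $c\in C$, take a fresh integer variable $n_c$ and a tuple $\ty_c$ of fresh integer variables as long as $\tb$. Apply throughout $F$ the first, and then the second, of the replacements
\begin{align}
\sharp\{k\mid\psi(k)\}\quad&\longmapsto\quad\sum_{c\text{ satisfies }\psi}n_c,\label{eq:count}\\
\forall i\,\theta\quad&\longmapsto\quad\bigwedge_{c\in C}\Bigl(n_c>0\to\theta\bigl(c/\te(i),\,\ty_c/\tb(i)\bigr)\Bigr).\label{eq:forall}
\end{align}
Data atoms become equalities between constants, which we read as truth values. The result is a quantifier-free Presburger formula $F^*$, and we claim that
\begin{equation}\label{eq:main}
\models\quad\exists\te\,\exists\tb\;F\;\leftrightarrow\;\exists\tn\,\exists\ty\,\Bigl(\bigwedge_{c\in C}n_c\geq0\;\wedge\;\sum_{c\in C}n_c=\N\;\wedge\;F^*\Bigr).
\end{equation}

Fix a model and values for the free integer variables. Say that $(\tn,\ty)$ \emph{describes} the arrays $(\te,\tb)$ if, for each $c$, exactly $n_c$ processes have colour $c$ and all of them have $\tb(i)=\ty_c$. In this case $F$ and $F^*$ have the same truth value: \eqref{eq:count} replaces each count by its value, and~\eqref{eq:forall} checks $\theta$ on exactly the local states that occur.

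If $(\tn,\ty)$ witnesses the right side of~\eqref{eq:main}, cut $\Proc$ into blocks of sizes $n_c$ and give the processes in block $c$ the local state $(c,\ty_c)$. These arrays are described by $(\tn,\ty)$, so they satisfy $F$.

Conversely, let $(\te,\tb)$ satisfy $F$. Choose one process of each colour that occurs, and let all processes of that colour copy its $\tb$-values. The counting terms keep their values, because $\te$ is untouched. Outside these terms, $F$ refers to a process only through its local state, so each $\forall i$ in effect ranges over the set of local states that occur. Copying can only shrink this set, and all quantifiers of $F$ are universal and occur positively. Hence $F$ stays true. The new arrays are described by the sizes $n_c$ of the colour classes and by the copied values $\ty_c$ (arbitrary if $n_c=0$), and these witness the right side of~\eqref{eq:main}.
\end{proof}

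The theorem does not ask for quantifier-free formulae. If they are wanted, one can apply to the output Presburger's theorem that every Presburger formula has a computable quantifier-free equivalent (see~\cite{Haase}).

\section{An Example}\label{sec:example}

Consider one round of a threshold broadcast with message loss. Every process holding the bit $1$ sends it to all, and a process adopts $1$ if it receives more than $2\N/3$ messages. Let $V,V':\Proc\to\{0,1\}$ give the old and the new bits, and let $R'(i)$ be the number of messages received by $i$. With a counter $z$ and the invariant $\top$, the transition formula $\tau$ is
\begin{align*}
&z=\sharp\{k\mid V(k)=1\}\;\wedge\;z'=\sharp\{k\mid V'(k)=1\}\;\wedge\\
&\forall i\,\bigl[\,0\leq R'(i)\leq z\;\wedge\;\bigl(V'(i)=1\leftrightarrow(V(i)=1\vee 3R'(i)>2\N)\bigr)\bigr].
\end{align*}
The colours are the pairs $00,01,10,11$ of an old and a new bit. After evaluating truth constants, $\tau^*$ is the conjunction of
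\begin{align*}
&z=n_{10}+n_{11}, && z'=n_{01}+n_{11},\\
&n_{00}>0\to(0\leq y_{00}\leq z\wedge 3y_{00}\leq2\N), && n_{10}>0\to\bot,\\
&n_{01}>0\to(0\leq y_{01}\leq z\wedge 3y_{01}>2\N), && n_{11}>0\to 0\leq y_{11}\leq z.
\end{align*}
The construction ends here, but its result is easy to simplify by hand. The multiplicities must be $n_{10}=0$, $n_{11}=z$, $n_{01}=z'-z$ and $n_{00}=\N-z'$. We lose nothing by taking $y_{00}=y_{11}=0$ and $y_{01}=z$. Thus $\tau_0$ is
\[
0\leq z\leq z'\leq\N\;\wedge\;(z<z'\to3z>2\N).
\]

Suppose now that the numbers of messages received by any two processes differ by at most a parameter $f$. This adds to $\tau$ the conjunct $\forall i\,\forall j\;R'(i)\leq R'(j)+f$. Reverse skolemization does not apply to it as written, since $R'$ is read at two indices. Our translation just adds the constraints $n_c>0\wedge n_d>0\to y_c\leq y_d+f$, for all colours $c,d$.

\section{Size and Limits of the Translation}\label{sec:size}

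Suppose that the quantifiers of $F$ are nested to depth $p$. Then each atom is copied at most $|C|^p$ times, and each counting term becomes a sum of at most $|C|$ variables. So the projection in~\eqref{eq:main} has $O(|C|^{p+1}|F|)$ symbols. For the formulae of~\cite{GP17} this is $O(|C|^2|F|)$. The number $|C|$ is exponential in the number of enumerated array-ids, but once these and their sorts are fixed, this last bound is linear in $|F|$.

By contrast, the Presburger elimination stage of~\cite{GP17} can require exponential size even when there are no enumerated array-ids. On the formula
\[
\forall i\,\Bigl(x_0=b_1(i)+\dots+b_r(i)\;\wedge\;\bigwedge_{s=1}^r\bigl(b_s(i)=0\vee b_s(i)=x_s\bigr)\Bigr),
\]
our output has $O(r)$ symbols, while that stage must produce a formula of the following kind.

\begin{proposition}
A quantifier-free Presburger formula $\theta(x_0,\dots,x_r)$ expressing that $x_0=\sum_{s\in J}x_s$ for some $J\subseteq\{1,\dots,r\}$ has at least $2^r$ atoms.
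\end{proposition}

\begin{proof}
Fix the parameters. The formula $\theta$ defines the integer points of $2^r$ distinct hyperplanes $H_J$. Suppose that some $H_J$ is not the kernel of the homogeneous part of any equation or inequality in $\theta$. Choose an integer point $q\in H_J$ outside the other hyperplanes and outside the kernels of all the nonzero homogeneous parts. Let $M\geq1$ be a common multiple of the moduli in $\theta$. For a large integer $\lambda$, the points $\lambda q$ and $\lambda q+(M,0,\dots,0)$ satisfy the same atoms of $\theta$. But the first lies in $H_J$ and the second lies in none of the hyperplanes, a contradiction. So each $H_J$ needs an atom of its own.
\end{proof}

The copying argument needs the absence of atoms $i=j$, and this restriction cannot simply be dropped. The formula
\[
\forall i\,\forall j\,\bigl(0\leq b(i)\leq x-\N\;\wedge\;(i=j\;\vee\;b(i)+\N\leq b(j)\;\vee\;b(j)+\N\leq b(i))\bigr)
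\]
says that the $\N$ intervals $[b(i),b(i)+\N)$ are disjoint and lie in $[0,x)$. For $\N\geq1$, such a $b$ exists iff $x\geq\N^2$. If $\N$ may take every positive value, a projection would therefore make the set of squares Presburger definable. This is impossible, since Presburger definable sets of natural numbers are ultimately periodic~\cite{Haase}.

\section{Conclusions}\label{sec:conclusions}

We obtained the strongest counter abstraction of a universal specification by two substitutions, justified by one copying step. The proof uses no quantifier elimination theorem, no normal form and no case split on arithmetic atoms. It rests on two features of the syntax: counts depend only on colours, and processes are otherwise constrained only universally and through their local states. The restriction to a single process variable plays no role.

We close with the work to which this proof is indebted. The framework, the single-variable case of Theorem~\ref{thm:main} and the reduction in Proposition~\ref{prop:projection} are due to Ghilardi and Pagani~\cite{GP17}. Our $n_c$ are the auxiliary counters of their implementation~\cite[Section~5]{GP17}, where they are introduced after reverse skolemization, Presburger elimination and the case split. Counting Venn regions also underlies the procedure for BAPA~\cite{KNR06}, in the tradition of Feferman and Vaught~\cite{FV59}.

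Paper~\cite{AGP} contains the closest argument we know. Its Theorem~3 decides satisfiability of `simple flat' formulae. The proof first passes to a normal form that names the counting terms. It then classifies indices by Boolean assignments to arithmetic atoms, and fills each class with copies of one witness. The heuristics in Section~4.1 of that paper introduce guards like those in~\eqref{eq:forall}, allow coarser classes, and handle $\forall i\,\phi$ by rewriting it as $\N=\sharp\{i\mid\phi\}$. For a single quantifier, combining all these steps leads to a formula close to~\eqref{eq:main}, so we claim no novelty for the shape of that formula. Raya and Kun\v{c}ak~\cite{RK22} likewise use one witness per Venn region of definable index sets. Both papers can count sets defined by integer data, which is more than is needed here. Our simplification is to leave the universal quantifiers in place instead of turning them into counts. The classes are then fixed by the declarations of the arrays, the normal form and the Boolean assignments disappear, and nested quantifiers need no further argument.

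Paper~\cite{BMS06} uses copying from representative indices to prove that instantiation is complete for the array property fragment, which has no cardinality terms. The principle behind it, as behind our copying step, is the classical preservation of universal sentences under substructures. Choosing the representatives by colour is what preserves the counts as well.

Finally, Ghilardi and Pagani develop their elimination procedures further in~\cite{SOQE,JAR}; we know these two papers from their abstracts, and the comparison above does not extend to their proofs. Raya and Ringeissen~\cite{RR26} eliminate existential quantifiers in the simple flat array fragment in order to obtain uniform interpolants.

\end{document}
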